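\documentclass[pra,onecolumn,10pt]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bB}{\mathbf{B}}

\begin{document}

\title{Certifying a quantum measurement:\\ instance-wise query bounds with and without quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A black box is claimed to perform a known quantum measurement $N$ on a $D$-dimensional system, and each query returns both the outcome and the post-measurement state. How many queries does it take to decide whether the box performs $N$ or is $\epsilon$-far from $N$ in Wang's average-case metric? We bound this number for every $N$ in terms of a parameter $\Gamma$, which measures how easily the outcomes of $N$ can be made to collide. Up to constant-factor changes in $\epsilon$, we prove the following: 1.~for testers that keep no quantum memory between queries, the complexity is $1/\Gamma$ up to factors logarithmic in $D$ and $1/\epsilon$; 2.~every tester needs $\Omega(\Gamma^{-1/2})$ queries, while $O(\Gamma^{-2})$ suffice without any ancilla; 3.~the exponent $1/2$ is optimal, because quantum memory gives a quadratic speedup at constant $\epsilon$ for an explicit randomized stabilizer measurement. We also determine which families of measurements can be certified with a number of queries depending only on $\epsilon$. They are exactly those in which the measurement operator of a typical outcome has norm bounded away from zero.
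\end{abstract}

\maketitle

\section{Introduction}

Error correction, state estimation and randomized protocols such as classical shadows all use measurements with exponentially many outcomes. Before trusting a device that claims to perform such a measurement, one would like to check it. Tomography costs a power of the dimension $D$. Property testing asks for less: we only have to tell whether the device performs the intended measurement or is far from it. This task is called \textit{certification}.

Wang \cite{Wan12} introduced property testing of measurements, together with an average-case metric $\Delta$. His tester for finite sets certifies any $k$-outcome measurement with $O(k^2\log(k)/\epsilon^8)$ queries. He asked for lower bounds, and whether entanglement is needed (see also \cite{MW16}). For general channels, Rosenthal et al.\ \cite{RAS24} gave average-case upper bounds that are polynomial in the dimensions, and dimension-independent ones for unitary, erasure and pure-state replacement channels. They asked how the complexity depends on the target. Von Neumann measurements can be verified with a dimension-independent number of queries \cite{LSYZ20,WH26}. Certification in diamond distance is studied in \cite{FFGO23,CWZ26}, and the power of post-measurement states in \cite{LYCE26,EQ26}.

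The dependence on the target is well understood for distributions \cite{VV17} and for quantum states \cite{CLO22,CHLL22,OW25}. A measurement raises two further difficulties. The tester chooses its inputs, possibly adaptively and in superposition, and rare inputs can be the most informative ones. Also, a faulty device must satisfy the completeness equation, so it cannot freely change the probabilities of its outcomes.

In this paper, we prove upper and lower bounds for every target measurement $N$ in Wang's model. We define a parameter $\Gamma(N,\epsilon)$ by a convex minimization over weights on the outcomes. Let $Q_1(N,\epsilon)$ be the query complexity of testers that may use ancillas and adaptivity but keep no quantum memory between queries. For $\epsilon\le 1/10$ we show that
\begin{equation}
\frac{c}{\Gamma(N,10\epsilon)\log(2D)}\ \le\ Q_1(N,\epsilon)\ \le\ \frac{C\log(1/\epsilon)}{\Gamma(N,\epsilon/10)},
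\label{eq:main}
\end{equation}
where $c,C>0$ are universal constants. The same bounds hold for unrestricted testers if the outcome of $N$ includes an independent fair coin.

For unrestricted testers and arbitrary $N$, we prove the lower bound $\Omega(\Gamma(N,10\epsilon)^{-1/2})$. Hence, up to constant-factor changes in $\epsilon$, entanglement and quantum memory save at most a polynomial in certifying any measurement. The same argument gives a necessary and sufficient condition for certification at a cost independent of both $D$ and $k$: a typical outcome must have constant probability on \textit{some} input state.

Finally, we show that the square root is attained. For a device that measures one of $L$ stabilizer groups at random, the complexity at constant $\epsilon$ is $\Theta(L)$ without quantum memory and $\Theta(\sqrt L)$ with it. The completeness equation forces a device with biased outcomes to disturb its input slightly, and error correction lets this disturbance add up coherently. A second example shows that Eq.~(\ref{eq:main}) itself fails for unrestricted testers. For those testers and general $N$, we determine the complexity only up to the quadratic gap. All our bounds concern queries rather than running time.

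Sec.~II describes the model and some tools. Sec.~III gives the tester, and Sec.~IV proves the lower bounds. Sec.~V treats the advantage of quantum memory. Sec.~VI evaluates the bounds on examples, and Sec.~VII lists open questions.

\section{Preliminaries}

\subsection{Measurements and Testers}

A measurement on $\C^D$ is a finite family $M=\{M_i\}$ of operators with $\sum_i M_i^\dagger M_i=I$. On input $\rho$ it returns an outcome $i$ and the unnormalized state $M_i\rho M_i^\dagger$. The target $N$ has nonzero operators $N_1,\dots,N_k$. The unknown $M$ may have more outcomes, and we set $N_i=0$ for $i>k$. We write
\[
\tau=\tr/D,\qquad E_i=N_i^\dagger N_i,\qquad p_i(\rho)=\tr(\rho E_i),\qquad p_i=\tau(E_i).
\]
For a matrix $A$ with $D$ columns, $\|A\|$ is the operator norm, $\|A\|_F$ is the Frobenius norm, and $\|A\|_r=\tau((A^\dagger A)^{r/2})^{1/r}$. Wang's metric is
\begin{equation}
\Delta^2(M,N)=\frac12\sum_i\min_\theta\|M_i-e^{\mathrm{i}\theta}N_i\|_2^2=1-\sum_i|\tau(N_i^\dagger M_i)|.
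\label{eq:metric}
\end{equation}
The first expression makes sense for arbitrary families of operators, and the resulting $\Delta$ obeys the triangle inequality.

A tester must accept with probability at least $2/3$ if $M=N$, and with probability at most $1/3$ if $\Delta(M,N)\ge\epsilon$. We consider three query complexities, $Q\le Q_1\le Q_0$.
\begin{itemize}
\item $Q(N,\epsilon)$ allows arbitrary ancillas and arbitrary quantum operations between queries.
\item $Q_1(N,\epsilon)$ allows only \textit{memoryless} testers. In each round such a tester prepares a state of the system and an ancilla, makes one query, and measures everything. Its choices may depend on all the classical data seen so far.
\item $Q_0(N,\epsilon)$ allows only memoryless testers without an ancilla.
\end{itemize}
Throughout, the testing distance satisfies $0<\epsilon\le1/10$. Implied constants are universal unless we say otherwise.

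\subsection{Two Parameters of a Measurement}

For $a\in[0,1]^k$, let
\begin{equation}
\Gamma_a=\max_\rho\Big(\sum_i a_i^2p_i(\rho)^2\Big)^{1/2},\qquad \lambda_a=\max_i a_i\|E_i\|,
\end{equation}
where $\rho$ ranges over states. For $0<t\le1$, let $\A(t)=\{a\in[0,1]^k:\sum_ip_ia_i\ge t^2\}$, and define
\begin{equation}
\Gamma(N,t)=\min_{a\in\A(t)}\Gamma_a,\qquad \lambda(N,t)=\min_{a\in\A(t)}\lambda_a.
\end{equation}
One should think of a faulty device that changes the probability of outcome $i$ by a relative amount of order $\sqrt{a_i}$. The tester then looks for an input on which the affected outcomes collide as often as possible. We have
\begin{equation}
\lambda_a\le\Gamma_a\le\sqrt{\lambda_a},\qquad t^2/\sqrt k\le\Gamma(N,t)\le t^2.
\label{eq:basic}
\end{equation}
The four inequalities follow, in order, from taking a top eigenvector of $E_i$, from $a_i^2p_i(\rho)\le\lambda_a$, from the Cauchy-Schwarz inequality at $\rho=I/D$, and from taking $a_i=t^2$. The Cauchy-Schwarz inequality also gives, for every state $\rho$,
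\begin{equation}
\Big\|\sum_ia_i^2p_i(\rho)E_i\Big\|\le\Gamma_a^2.
\label{eq:cs}
\end{equation}

\subsection{Useful Tools}

\subsubsection{Probability Theory}

The first lemma is a weighted form of the $\chi^2$ identity testers of \cite{VV17,ADK15,DKW18}.

\begin{lemma}\label{lem:chi}
Let $(p_i)$ be any known distribution, let $u_i\ge0$ satisfy $\sum_iu_i^2\le1$, and let $\zeta>0$. There is a test that draws a Poisson number of samples, with mean $O(1/\zeta)$, from an unknown distribution $(r_i)$. With probability at least $0.9$, it accepts if $r=p$ and rejects if $\sum_iu_i(\sqrt{r_i}-\sqrt{p_i})^2\ge\zeta$.
\end{lemma}

The second is a version of the subadditivity of Hellinger distance (cf.\ \cite{Jay09}). The fidelity of two distributions $P,P'$ is $\sum_x\sqrt{P(x)P'(x)}$.

\begin{lemma}\label{lem:hel}
Let $P$ and $P'$ be laws of a finite random sequence. Suppose that the conditional laws of the $t$-th entry have fidelity at least $1-b_t$, where $b_t\in[0,1]$ is a function of the earlier entries. Then for $0<b<1$, the total variation distance of $P$ and $P'$ is at most $2\sqrt{2b}+P'(\sum_tb_t>b)$.
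\end{lemma}

Both lemmas are proved in the appendices.

\subsubsection{The Proportionality Test}

Fix a full-rank state $\sigma$ and a purification $\ket{\psi_\sigma}$. Apply $M$ to the system. If the outcome is $i\le k$, project onto the ideal state $(N_i\otimes I)\ket{\psi_\sigma}/\sqrt{p_i(\sigma)}$. The test fails if $i>k$ or if the projection does not succeed. It never fails when $M=N$. In general, by the Pythagorean theorem, it fails with probability
\begin{equation}
\delta_\sigma=\sum_i\|(M_i-c_iN_i)\sqrt\sigma\|_F^2=1-\sum_i|c_i|^2p_i(\sigma),
\label{eq:prop}
\end{equation}
where $c_i=\tr(\sigma N_i^\dagger M_i)/p_i(\sigma)$ for $i\le k$, and $c_i=0$ otherwise. So the test checks that $M_i\approx c_iN_i$. What remains is to check that $|c_i|\approx1$.

\section{Certifying Any Measurement}

In this section we set $\eta=\epsilon^2/100$, $\Gamma=\Gamma(N,\epsilon/10)\le\eta$ and $\kappa=\Gamma/\eta$. A \textit{probe} is a pair $(\rho,u)$, where $\rho$ is a state, $u_i\ge0$, $\sum_iu_i^2\le1$, and $u_i=0$ whenever $p_i(\rho)=0$. Duality provides probes that cover almost all outcomes evenly.

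\begin{lemma}\label{lem:dual}
There are a set $G\subseteq\{1,\dots,k\}$ with $\sum_{i\notin G}p_i<\eta$ and a random probe $(\rho,u)$ such that $u$ is supported on $G$ and $\E[u_ip_i(\rho)]=\kappa p_i$ for all $i\in G$.
\end{lemma}
\begin{proof}
Let $\mathcal B$ be the convex hull of the vectors $(u_ip_i(\rho))_i$ over all probes. It is compact, and $\Gamma_a=\max_{b\in\mathcal B}\sum_ia_ib_i$. By the minimax theorem, some $b\in\mathcal B$ satisfies $\sum_ia_ib_i\ge\Gamma$ for all $a\in\A(\epsilon/10)$. Write $b_i=\E[u_ip_i(\rho)]$, and let $G=\{i:b_i\ge\kappa p_i\}$. If $\sum_{i\notin G}p_i\ge\eta$, there is an $a\in[0,1]^k$ supported outside $G$ with $\sum_ip_ia_i=\eta$. Then $\sum_ia_ib_i<\kappa\eta=\Gamma$, a contradiction. Finally, multiply $u_i$ by $\kappa p_i/b_i$ for $i\in G$, and by zero otherwise.
\end{proof}

\begin{theorem}\label{thm:upper}
For every measurement $N$,
\[
Q_1(N,\epsilon)=O\Big(\frac{\log(1/\epsilon)}{\Gamma(N,\epsilon/10)}\Big),\qquad Q_0(N,\epsilon)=O\Big(\frac1{\Gamma(N,\epsilon/10)^2}\Big).
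\]
\end{theorem}

\begin{proof}
Take $G$ and $(\rho,u)$ from Lemma \ref{lem:dual}. Let $r_i(\rho)=\tr(\rho M_i^\dagger M_i)$, and attach to each probe the numbers
\[
x=\sum_iu_i\big(\sqrt{r_i(\rho)}-\sqrt{p_i(\rho)}\big)^2,\qquad y=\sum_iu_ip_i(\rho),\qquad z=\sum_iu_ir_i(\rho).
\]
The tester knows $y$, and $\kappa/2\le\E y\le\kappa$. To \textit{select} a probe, it repeats the following trial until a probe is kept. Draw $(\rho,u)$. With probability $1/2$ draw $i$ from $(p_i(\rho))_i$, and otherwise obtain $i$ by a query on $\rho$. Keep the probe with probability $u_i$. A selected probe has $y>0$, and its law is the original law reweighted by $y+z$.

\medskip\noindent\textbf{Algorithm 1: Certifying $N$.}
\begin{enumerate}
\item Let $\sigma=\frac12(I/D+\E\rho)$. Run the proportionality test $\lceil3/\Gamma\rceil$ times. Reject if it ever fails.
\item Make $\lceil C/\eta\rceil$ queries on $I/D$. Reject if more than a $2\eta$ fraction of the outcomes lie outside $G$.
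\item For $j=0,\dots,\lceil\log_2(1/\eta)\rceil$, let $\theta_j=2^{-j}$ and select $n_j=\lceil\theta_j/\eta\rceil$ probes. For each of them, apply Lemma \ref{lem:chi} to the outcomes on input $\rho$, with weights $u$ and $\zeta=\theta_jy$. Repeat this test until it has accepted more often than it has rejected.
\item Abort and reject if step 3 uses more than $C\log(1/\epsilon)/\Gamma$ queries. Otherwise accept.
\end{enumerate}
Here $C$ is a large constant. The algorithm is memoryless and makes $O(\log(1/\epsilon)/\Gamma)$ queries.

Suppose first that $M=N$. Step 1 never rejects, and by the Chernoff bound step 2 rejects with probability at most $0.1$. Since $z=y$, a selection takes $1/\E y\le2/\kappa$ trials on average, and the mean of $1/y$ for a selected probe is at most $2/\kappa$. The number of acceptances minus the number of rejections is a random walk with drift at least $0.8$, so it reaches $1$ after $O(1)$ steps on average. By Wald's identity, a probe at level $j$ costs $O(1/(\theta_j\kappa))$ queries on average. As $n_j\le3\theta_j/\eta$, each level costs $O(1/\Gamma)$. By Markov's inequality, step 4 rejects with probability at most $0.1$.

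Now suppose that $\Delta(M,N)\ge\epsilon$. We may assume that $\delta_\sigma\le\Gamma$ and $\sum_{i\notin G}\|M_i\|_2^2\le4\eta$, since otherwise step 1 or step 2 rejects with probability at least $0.9$. By Eq.~(\ref{eq:prop}) and the choice of $\sigma$,
\begin{equation}
\sum_i\|M_i-c_iN_i\|_2^2\le2\Gamma,\qquad \E\sum_i\big(\sqrt{r_i(\rho)}-|c_i|\sqrt{p_i(\rho)}\big)^2\le2\Gamma,\qquad \sum_i|c_i|^2p_i\le2.
\label{eq:three}
\end{equation}
Thus the same numbers $c_i$ describe the device on average inputs and on the probes. The first inequality and Eq.~(\ref{eq:metric}) give
\[
200\eta\le2\Delta^2(M,N)\le4\Gamma+2\sum_{i\in G}p_i(|c_i|-1)^2+5\eta,
\]
so $\sum_{i\in G}p_i(|c_i|-1)^2\ge95\eta$. Next we use Lemma \ref{lem:dual}, the rest of Eq.~(\ref{eq:three}), and the inequalities $\frac12s^2-t^2\le(s+t)^2\le2s^2+2t^2$. They yield
\[
\E x\ge\frac\kappa2\sum_{i\in G}p_i(|c_i|-1)^2-2\Gamma\ge45\Gamma,\qquad \E z\le2\kappa\sum_i|c_i|^2p_i+4\Gamma\le5\kappa.
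\]
For a selected probe, the ratio $w=x/(y+z)$ lies in $[0,1]$ and has mean $\E x/\E(y+z)\ge7\eta$. Since $w\le\eta+2\sum_j\theta_j\mathbf 1[w\ge\theta_j]$, we get $\sum_jn_j\Pr[w\ge\theta_j]\ge3$. A probe at level $j$ with $w\ge\theta_j$ has $x\ge\theta_jy$. Its walk then moves up with probability at most $0.1$, so it never reaches $1$ with probability at least $8/9$. The probes are independent. Hence some walk would run forever with probability at least $1-e^{-8/3}>0.9$, and in that case step 4 rejects.

It remains to remove the ancilla, which only step 1 uses. Let $\psi=\sqrt\sigma g$, where $g$ is a standard complex Gaussian vector, and let $\phi$ be either $\psi$ or an independent copy of it. Make a query on $\psi/\|\psi\|$. On outcome $i\le k$, project onto the line spanned by $N_i\phi$. Record $\xi=\|\psi\|^2\|N_i\phi\|^2/p_i(\sigma)$ if this succeeds, and $\xi=0$ in all other cases. Then $\E\xi=\sum_{i\le k}\E|\ip{N_i\phi}{M_i\psi}|^2/p_i(\sigma)$. For an independent copy $g'$ of $g$ and any matrix $A$, we have $\E|\ip g{Ag}|^2-\E|\ip{g'}{Ag}|^2=|\tr A|^2$. So the means of $\xi$ for the two choices of $\phi$ differ by exactly $1-\delta_\sigma$.

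A positive quadratic form in $g$ is a positive combination of exponential variables, so its fourth moment is at most $24$ times the fourth power of its mean. H\"older's inequality then gives
\[
\E\xi^2\le\sum_{i\le k}\frac{\E\big[\|\psi\|^2\|M_i\psi\|^2\|N_i\phi\|^4\big]}{p_i(\sigma)^2}\le24\sum_ir_i(\sigma)=24.
\]
Therefore $O(\Gamma^{-2})$ queries estimate $\delta_\sigma$ within $\Gamma/3$ with probability $0.9$. We replace step 1 by rejecting when the estimate exceeds $\Gamma/2$.
\end{proof}

\section{Lower Bounds for Any Measurement}

\subsection{The Hard Instances}

We begin with the bound
\begin{equation}
Q(N,\epsilon)\ge1/(6\epsilon^2).
\label{eq:triv}
\end{equation}
To see it, take $M_i=\sqrt{1-2\epsilon^2}N_i$ for $i\le k$ and $M_{k+1}=\sqrt2\epsilon I$. This measurement is $\epsilon$-far from $N$, and each query behaves like $N$ except with probability $2\epsilon^2$.

Now fix $a\in\A(10\epsilon)$. As in the classical lower bounds \cite{Pan08,VV17}, we perturb the outcomes by independent, uniformly random $f_i\in\{\pm\sqrt{a_i}/2\}$. We then restore the completeness equation. Let
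\begin{equation}
F=\sum_if_iE_i,\qquad S=I+F,\qquad \tilde N_i=\sqrt{1+f_i}\,N_i,\qquad M^f_i=\tilde N_iS^{-1/2}.
\end{equation}
Since $\|F\|\le1/2$, the family $M^f$ is a well-defined measurement, and
\begin{equation}
\sum_i(M^f_i-\tilde N_i)^\dagger(M^f_i-\tilde N_i)=(S^{1/2}-I)^2\le F^2/2.
\label{eq:repair}
\end{equation}
Under any distribution that makes the $f_i$ independent with means $\mu_i$,
\begin{equation}
\E F^2=\sum_i\mathrm{Var}(f_i)E_i^2+\Big(\sum_i\mu_iE_i\Big)^2\le\frac{\lambda_a}4I+\Big(\sum_i\mu_iE_i\Big)^2.
\label{eq:F2}
\end{equation}

\begin{lemma}\label{lem:far}
If $\lambda_a\le\epsilon^2/10$, then every tester for $N$ accepts the random measurement $M^f$ with probability at most $0.36$.
\end{lemma}
\begin{proof}
Since $(\sqrt{1+f_i}-1)^2\ge f_i^2/5$, we have $\Delta^2(\tilde N,N)\ge\sum_ip_ia_i/40\ge2.5\epsilon^2$. By Eqs.~(\ref{eq:repair}) and (\ref{eq:F2}), $\E\Delta^2(M^f,\tilde N)\le\lambda_a/16\le\epsilon^2/160$. So with probability at least $0.975$ we have $\Delta(M^f,\tilde N)\le\epsilon/2$, and then $\Delta(M^f,N)\ge\epsilon$.
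\end{proof}

\subsection{Testers without Quantum Memory}

We reduce the problem to a classical \textit{counting game}. A player does not know $f$. In round $t$ it chooses a state $\rho_t$, based on its record so far. It then receives independent Poisson counts $n_i$ with means $(1+f_i)p_i(\rho_t)$. Let $\mu_i(t)$ be the posterior mean of $f_i$ after $t$ rounds, and define
\[
X_t=\sum_i\mu_i(t)^2E_i .
\]
The norm of $X_t$ measures how well any input can be aimed at the outcomes about which the player has learned something.

\begin{lemma}\label{lem:game}
For a game of $R$ rounds, let $\beta=R\,(\lambda_a+\max_{t<R}\E\|X_t\|)$. Then:
\begin{enumerate}
\item[(i)] the relative entropy of the law of the record with respect to its law for $f=0$ is at most $\beta$;
\item[(ii)] $\E\sum_{t=1}^R\tr(\rho_tF^2)\le\beta$;
\item[(iii)] $\E\|X_t\|\le\lambda_a\ln D+t\,\Gamma_a^2$.
\end{enumerate}
Statements (i) and (iii) also hold if each $n_i$ is replaced by two independent Poisson counts with means $(1\pm f_i)p_i(\rho_t)/2$.
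\end{lemma}
\begin{proof}
See Appendix \ref{apd:game}.
\end{proof}

Let $N^+$ be the measurement that performs $N$ and also reports a fair coin, so that $N^+_{i,\pm}=N_i/\sqrt2$. By convexity we may give both values of the coin the same weight, so $\Gamma(N^+,t)=\Gamma(N,t)/\sqrt2$.

\begin{theorem}\label{thm:memoryless}
For every measurement $N$ and every $a\in\A(10\epsilon)$, both $Q_1(N,\epsilon)$ and $Q(N^+,\epsilon)$ are
\[
\Omega\Big(\min\Big\{\frac1{\Gamma_a},\ \frac1{\lambda_a\log(2D)}\Big\}\Big).
\]
In particular, both are $\Omega\big(1/(\Gamma(N,10\epsilon)\log(2D))\big)$.
\end{theorem}

\begin{proof}
By Eqs.~(\ref{eq:basic}) and (\ref{eq:triv}), we may assume $\lambda_a\le\epsilon^2/10$. Consider a memoryless tester for $N$ that makes $q$ queries. By enlarging the ancilla, we may take its inputs to be pure.

We compare $M^f$ with an idealized box. On an input $\psi$ with reduced state $\rho$, this box returns $i$ with probability $(1+f_i)p_i(\rho)/\tr(\rho S)$ and leaves the normalization of $N_i\psi$. The fidelity between the outputs of the two boxes is at least
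\[
\frac{\sum_i\ip{\tilde N_i\psi}{M_i^f\psi}}{\sqrt{\tr(\rho S)}}=\frac{\tr(\rho S^{1/2})}{\sqrt{\tr(\rho S)}}=\Big(1-\frac{\mathrm{Var}_\rho(S^{1/2})}{\tr(\rho S)}\Big)^{1/2}\ge1-\tr(\rho F^2),
\]
by Eq.~(\ref{eq:repair}) and $S\ge I/2$. Measuring cannot decrease the fidelity. So for each $f$, Lemma \ref{lem:hel} applies to the tester's record, where $P'$ is its law with the idealized box and $b_t$ is the value of $\tr(\rho F^2)$ at the $t$-th query.

A player of the counting game can simulate the tester with the idealized box. To answer a query, it plays $\rho$ until some count is nonzero, and picks $i$ with probability proportional to $n_i$. It knows the post-measurement state, so it can simulate the tester's measurement. Each round succeeds with probability at least $1-e^{-1/2}>1/3$. Hence $R=100q$ rounds complete the simulation except with probability $0.03$. Any remaining rounds are played arbitrarily. For $f=0$, the idealized box is $N$.

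By Lemma \ref{lem:far}, the acceptance probabilities for $N$ and for the random $M^f$ differ by at least $0.3$. We bound this difference using Pinsker's inequality with Lemma \ref{lem:game}(i), and then Lemma \ref{lem:hel} and Markov's inequality with Lemma \ref{lem:game}(ii). This gives
\[
0.3\le\big(0.06+\sqrt{\beta/2}\big)+\big(2\sqrt{2b}+0.03+\beta/b\big).
\]
Taking $b=10^{-3}$, we conclude that
\begin{equation}
q\Big(\lambda_a+\max_{t<100q}\E\|X_t\|\Big)=\Omega(1).
\label{eq:key}
\end{equation}
By Lemma \ref{lem:game}(iii), $q\lambda_a\log(2D)+q^2\Gamma_a^2=\Omega(1)$, as desired.

For $N^+$, use $M_{i,\pm}=\sqrt{(1\pm f_i)/2}\,N_i$. This family already satisfies the completeness equation, and $\Delta^2(M,N^+)\ge2.5\epsilon^2$. Its operators are scalar multiples of the ideal ones. So for an arbitrary tester, the normalized state conditioned on the past outcomes does not depend on $f$. The player can therefore simulate the tester in the two-count game, taking $\rho$ to be the conditional reduced state of the next input. As before, $0.3\le0.06+\sqrt{\beta/2}$, and the same bound follows.
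\end{proof}

Theorems \ref{thm:upper} and \ref{thm:memoryless} together prove Eq.~(\ref{eq:main}).

\subsection{Arbitrary Testers}

The next proof is a hybrid argument \cite{BBBV97}. It compares $M^f$ with the unphysical family $\tilde N$ instead of with $N$.

\begin{theorem}\label{thm:general}
For every measurement $N$, we have $Q(N,\epsilon)=\Omega(\lambda(N,10\epsilon)^{-1/2})$. In particular, $Q(N,\epsilon)=\Omega(\Gamma(N,10\epsilon)^{-1/2})$.
\end{theorem}

\begin{proof}
Choose $a\in\A(10\epsilon)$ with $\lambda_a=\lambda(N,10\epsilon)$, and consider a $q$-query tester. We may assume $q^2\lambda_a\le1$ and, by Eq.~(\ref{eq:triv}), $\lambda_a\le\epsilon^2/10$. After purification, the tester starts in a pure state, applies isometries between queries, and ends with a projection. These may depend on the history $h=(i_1,\dots,i_t)$ of outcomes.

Let $\Psi_h$ be the unnormalized state after history $h$ and the following isometry, when the box is $N$. If $N$ is replaced by $\tilde N$, this vector is multiplied by $\prod_{l\le t}\sqrt{1+f_{i_l}}$. Define $W(h)=\E\prod_{l\le t}(1+f_{i_l})$. Every monomial in the $f_i$ has nonnegative mean, so $W(h)\ge1$.

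Reweight the law of $f$ by $\prod_l(1+f_{i_l})/W(h)$. The $f_i$ remain independent. If $i$ occurs $n$ times in $h$ and $\alpha=\sqrt{a_i}/2$, then the mean of $f_i$ becomes
\[
\mu_i=\alpha\tanh(n\,\mathrm{artanh}\,\alpha)\in[0,n\alpha^2].
\]
Hence $0\le\sum_i\mu_iE_i\le q\lambda_aI$. Let $w_t=\sum_{|h|=t}W(h)\|\Psi_h\|^2$. Then
\[
w_{t+1}=\sum_{|h|=t}W(h)\Big\langle\Psi_h,\Big(I+\sum_i\mu_iE_i\Big)\Psi_h\Big\rangle\le(1+q\lambda_a)w_t,
\]
so $w_t\le e$ for all $t\le q$. Also, by Eq.~(\ref{eq:F2}), the reweighted mean of $F^2$ is at most $2\lambda_aI$.

Regard the final state as a family $(v_{f,h})$ with squared norm $\E_f\sum_h\|v_{f,h}\|^2$. Let $v^{(t)}$ be the final state when the first $t$ queries use $\tilde N$ and the others use $M^f$. Queries to $M^f$ preserve the norm. So by Eq.~(\ref{eq:repair}),
\[
\|v^{(t+1)}-v^{(t)}\|^2\le\frac12\,\E\sum_{|h|=t}\prod_l(1+f_{i_l})\,\|F\Psi_h\|^2\le\lambda_aw_t\le e\lambda_a.
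\]
Since $W(h)\ge1$, the accepting part of $v^{(q)}$ has squared norm at least $2/3$. By Lemma \ref{lem:far}, that of $v^{(0)}$ is at most $0.36$. Thus $q\sqrt{e\lambda_a}\ge\sqrt{2/3}-0.6>0.2$.
\end{proof}

Together with Theorem \ref{thm:upper}, this shows that
\[
Q_1(N,\epsilon)=O\big(Q(N,\epsilon/100)^2\log(1/\epsilon)\big),\qquad Q_0(N,\epsilon)=O\big(Q(N,\epsilon/100)^4\big).
\]
It also gives the promised characterization.

\begin{corollary}
For a family $\mathcal N$ of measurements, of arbitrary dimensions and numbers of outcomes, the following are equivalent:
\begin{enumerate}
\item $\sup_{N\in\mathcal N}Q(N,\epsilon)<\infty$ for every $\epsilon$;
\item $\sup_{N\in\mathcal N}Q_0(N,\epsilon)<\infty$ for every $\epsilon$;
\item for every $\eta>0$ there is $\theta>0$ such that $\sum_{i:\|E_i\|<\theta}p_i\le\eta$ for all $N\in\mathcal N$.
\end{enumerate}
\end{corollary}
\begin{proof}
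Clearly 2 implies 1. Suppose that 3 fails for some $\eta$, and let $10\epsilon=\sqrt\eta$. For every $\theta>0$, the indicator of $\{i:\|E_i\|<\theta\}$ shows that $\lambda(N,10\epsilon)\le\theta$ for some $N\in\mathcal N$. So 1 fails by Theorem \ref{thm:general}. Now suppose that 3 holds, and apply it with $\eta=t^2/2$. Every $a\in\A(t)$ has $a_i\ge t^2/2$ for some $i$ with $\|E_i\|\ge\theta$. Hence $\Gamma(N,t)\ge\lambda(N,t)\ge\theta t^2/2$, and Theorem \ref{thm:upper} gives 2.
\end{proof}

\section{Certifying with Quantum Memory}

We now show that Theorem \ref{thm:general} is tight. Using error correction to accumulate a weak signal is an idea from quantum metrology \cite{ZZPJ18}. Here the signal is supplied by the completeness equation, its direction is unknown, and the device may have other arbitrary faults. In this section $\epsilon$ is fixed, $L$ is sufficiently large, and implied constants may depend on $\epsilon$.

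Let $K=2^m$ satisfy $L^2\le K<2L^2$. For $g=1,\dots,L$, let $x\mapsto A_g(x)$ be a representation of $\mathbb Z_2^m$ by Hermitian Pauli operators. We assume:
\begin{itemize}
\item[(U)] if $g\ne h$ and $y\ne0$, then $A_h(y)$ anticommutes with some $A_g(x)$.
\end{itemize}
The target chooses $g$ uniformly, measures the syndrome $s\in\mathbb Z_2^m$ of $A_g$, and reports $i=(g,s)$:
\begin{equation}
N_{g,s}=\frac{P_{g,s}}{\sqrt L},\qquad P_{g,s}=\frac1K\sum_x(-1)^{s\cdot x}A_g(x).
\label{eq:target}
\end{equation}
By (U), $\tau(P_{g,s})=1/K$ and $P_{g,s}P_{h,s'}P_{g,s}=P_{g,s}/K$ for $g\ne h$.

\begin{lemma}\label{lem:slow}
The measurement in Eq.~(\ref{eq:target}) has $\Gamma(N,10\epsilon)=\Theta(1/L)$, $Q_1(N,\epsilon)=\Theta(L)$ and $Q(N,\epsilon)=\Omega(\sqrt L)$.
\end{lemma}
\begin{proof}
We have $\lambda(N,t)=t^2/L$. So Theorems \ref{thm:upper} and \ref{thm:general} give $Q_1=O(L)$ and $Q=\Omega(\sqrt L)$. For any set $J$ of outcomes, $\sum_{i\in J}P_i$ has the same norm as the block matrix $(P_iP_j)_{i,j\in J}$. This norm is at most $1+|J|/L$. The numbers $\tr(\rho P_i)$ sum to $L$, and the largest $L$ of them sum to at most $2$. The others are thus at most $2/L$, and the sum of all their squares is at most $4$. Hence $\Gamma_a\le2/L$ for $a=(1,\dots,1)$.

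Consider the counting game for this $a$. Let $J$ be the set of outcomes that have had a nonzero count by round $t$. Then $\E|J|\le3t/2$. For $i\notin J$, we have $|\mu_i(t)|=\frac12\tanh(\Lambda_i/2)$, where $\Lambda_i=\sum_{l\le t}p_i(\rho_l)$. So $\mu_i(t)^2\le\Lambda_i$, and by Eq.~(\ref{eq:cs}),
\[
\E\|X_t\|\le\frac1L\Big(1+\frac{3t}{2L}\Big)+\frac{4t}{L^2}.
\]
Eq.~(\ref{eq:key}) now gives $q=\Omega(L)$, with no dependence on $D$.
\end{proof}

The next lemma reduces certification to detecting a bias in the syndromes.

\begin{lemma}\label{lem:reduce}
Let $0<\delta\le\epsilon^2/100$. There is a test with $O(1/\delta+\sqrt L)$ queries that accepts $N$ with probability at least $0.8$. It rejects an $\epsilon$-far $M$ with probability at least $0.8$, unless the following holds after adjusting the phases of the $M_i$:
\begin{itemize}
\item $M_i=c_iN_i+B_i$, where $c_i\ge0$, $\tau(N_i^\dagger B_i)=0$ and $\sum_i\|B_i\|_2^2\le\delta$;
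\item there are signs $y_{g,s}=\pm1$, with $\sum_sy_{g,s}=0$ for each $g$, such that $\nu:=\sum_ic_i^2p_iy_i\ge\epsilon^2/4$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{apd:reduce}.
\end{proof}

\begin{theorem}\label{thm:sep}
Fix $\epsilon\le1/10$. For all sufficiently large $L$, there are two measurements of the form (\ref{eq:target}), each with $Q_1(N,\epsilon)=\Theta(L)$, such that:
\begin{enumerate}
\item[(a)] the first acts on $O(L\log L)$ qubits and has $Q(N,\epsilon)=\Theta(\sqrt L)$;
\item[(b)] the second acts on $O(\log L)$ qubits and has $Q(N,\epsilon)=O(L^{6/7})$.
\end{enumerate}
\end{theorem}

Part (b) shows that the lower bound in Eq.~(\ref{eq:main}) is false for $Q$, even with any fixed power of $\log D$.

\begin{proof}
In both parts we run the test of Lemma \ref{lem:reduce}, followed by a test that never rejects $N$. It suffices for the second test to reject every $M$ that has the two properties in that lemma. For the analysis, define
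\[
Y_g=\sum_sy_{g,s}P_{g,s},\qquad Y=\sum_gY_g.
\]
Then $Y_g^2=I$, $\tau(Y_g)=0$, and $\tau(Y_hP_{g,s})=0$ for $h\ne g$. So $\tau(Y^2)=L$. Let $\ket\Phi$ be the standard maximally entangled state of the system and a reference.

\medskip\noindent\textit{Part (a).} Arrange $mL$ qubits in $m$ rows. On one row, the operators $\gamma_g=Z^{\otimes(g-1)}\otimes X\otimes I^{\otimes(L-g)}$ are real and pairwise anticommuting. Let $A_g(x)=\gamma_g^{x_1}\otimes\dots\otimes\gamma_g^{x_m}$. Then (U) holds. The operator $Z_g$, which is $Z$ on the $g$-th qubit of a row, anticommutes with $\gamma_g$ and commutes with every other $\gamma_h$. Take $\delta=\epsilon^2/100$ and $T=\lceil\sqrt L\rceil$.

\medskip\noindent\textbf{Algorithm 2: Detecting a syndrome bias.} Repeat the following $O(\epsilon^{-4})$ times.
\begin{enumerate}
\item With probability $1/2$ let $t=T$. Otherwise choose $t$ uniformly from $\{0,\dots,T-1\}$. Prepare $\ket\Phi$.
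\item Do the following $t$ times. Apply $M$ to the system. If the outcome is $(g,s)$, then in each row measure $Z_g\otimes Z_g$ on the system and the reference, and apply $\gamma_g$ to the system if the result is $-1$. After any other outcome, do nothing.
\item Project onto $\ket\Phi$, and reject if the projection fails.
\end{enumerate}

If $M=N$, a query leaves each row in the state $(\ket\Phi\pm(\gamma_g\otimes I)\ket\Phi)/\sqrt2$. The recovery restores $\ket\Phi$, so $N$ is never rejected.

For general $M$, let $\mathcal E$ be the channel of one query and its recovery. We let $Y_g$ and $Y$ act on the reference. In the Heisenberg picture, the recovery after $(g,s)$ averages a reference observable over conjugation by $Z_g$ in each row. It therefore maps $Y$ to $Y-Y_g$, and $Y^2$ to $(Y-Y_g)^2+I$. Let $H=\sum_{g,s}M_{g,s}^\dagger M_{g,s}\otimes Y_g$. The completeness equation gives $\|H\|\le1$ and
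\begin{equation}
\mathcal E^\dagger(Y)=Y-H,\qquad \mathcal E^\dagger(Y^2)\le Y^2-YH-HY+2I.
\label{eq:drift}
\end{equation}
Since $Y_g$ is real and symmetric, $(N_{g,s}\otimes I)\ket\Phi$ is an eigenvector of $I\otimes Y_g$ with eigenvalue $y_{g,s}$. It is orthogonal to $(B_{g,s}\otimes I)\ket\Phi$. Hence $\bra\Phi H\ket\Phi\ge\nu-\delta\ge\epsilon^2/5$.

Let $\langle\cdot\rangle_t$ denote expectations after $t$ steps, and let $\beta_t$ be the probability that the projection would then fail. Let $\bar\beta$ be the average of $\beta_0,\dots,\beta_{T-1}$. We have $\langle H\rangle_t\ge\epsilon^2/5-2\sqrt{\beta_t}$, so by Eq.~(\ref{eq:drift}),
\[
-\langle Y\rangle_T\ge T\Big(\epsilon^2/5-2\sqrt{\bar\beta}\Big).
\]
Eq.~(\ref{eq:drift}) also gives $\langle Y^2\rangle_{t+1}^{1/2}\le\langle Y^2\rangle_t^{1/2}+\sqrt2$, so $\langle Y^2\rangle_T^{1/2}\le3T$. Purify the final state as $v+v'$, where $v$ is its component along $\ket\Phi$ and $\|v'\|^2=\beta_T$. Then $\ip v{Yv}=0$, and
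\[
|\langle Y\rangle_T|=|\ip{Yv}{v'}+\ip{v'}{Y(v+v')}|\le\sqrt{\beta_T}\,(\sqrt L+3T)\le4T\sqrt{\beta_T}.
\]
Thus $2\sqrt{\bar\beta}+4\sqrt{\beta_T}\ge\epsilon^2/5$. Each repetition rejects with probability $(\bar\beta+\beta_T)/2\ge\epsilon^4/1800$. So $O(\sqrt L)$ queries suffice, and Lemma \ref{lem:slow} completes the proof of (a).

\medskip\noindent\textit{Part (b).} Identify $\mathbb Z_2^m$ with the field $\mathbb F_K$, and the labels $g$ with distinct field elements. On $\C^K$ let $X(v)\ket t=\ket{t+v}$ and $Z(v)\ket t=(-1)^{\mathrm{Tr}(vt)}\ket t$, where $\mathrm{Tr}$ is the field trace. On $7m$ qubits, let
\[
A_g(x)\ \propto\ X(x)Z(gx)\otimes X(g^2x)\otimes X(g^3x)\otimes\dots\otimes X(g^7x).
\]
The commutation sign of $A_g(x)$ and $A_h(y)$ is $(-1)^{\mathrm{Tr}((g+h)xy)}$. So we can choose $A_g$ to be Hermitian on a basis and extend it multiplicatively, and (U) holds.

Let $\mathcal V_g$ be the span of the $A_g(x)$. Consider a product of at most eight factors, each taken from some $\mathcal V_g$. Since Vandermonde matrices are invertible, the product has trace zero if some label occurs exactly once and its factor is traceless. Expanding $\tau(Y^8)$, we get $\|Y\|_4\le\|Y\|_8=O(\sqrt L)$.

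Identify a matrix $A$ with the vector $(A\otimes I)\ket\Phi$, so that $\ip AB=\tau(A^\dagger B)$. Let $\Pi_g$ be the projection onto $\sum_{h\ne g}\mathcal V_h$. For $A,B$ in this space, the trace property above gives $K\tau(A^\dagger P_{g,s}B)=\tau(A^\dagger B)$. This is the Knill-Laflamme condition \cite{KL97}, and it says that $V_{g,s}=\sqrt KP_{g,s}\Pi_g$ is a partial isometry.

The second test prepares $\ket\Phi$ and makes $T$ queries. After outcome $i=(g,s)$ it applies the Kraus operator $V_i^\dagger$. It rejects if this operation fails, if any other outcome occurs, or if a final projection onto $\ket\Phi$ fails. It never rejects $N$. Let
\[
\Theta=\sum_ic_i\sqrt{p_i}\,V_i^\dagger M_i=\sum_{g,s}c_{g,s}\Pi_gN_{g,s}M_{g,s},\qquad \hat Y=Y/\sqrt L.
\]
Since $\sum_ic_i^2p_i\le1$, the map $\Theta$ is a contraction. The unit vector $\hat Y$ is orthogonal to $I$. So by the Cauchy-Schwarz inequality over outcome sequences, the test rejects with probability at least $|\ip{\hat Y}{\Theta^TI}|^2$.

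Take $\delta=L^{-6/7}$. Form the block columns $\bM=(M_i)_i$, $\bN=(c_iN_i)_i$, $\bN'=(y_ic_iN_i)_i$ and $\bB=\bM-\bN$. Then $\bM^\dagger\bM=I$, $\|\bB\|_2^2\le\delta$, $\|\bN'\|_2\le1$, and
\begin{equation}
\ip Y{\Theta A}=\tau(Y\bN^\dagger\bM A)-\tau(\bN'^\dagger\bM A).
\label{eq:theta}
\end{equation}
We need three estimates.

First, $\ip I{\Theta I}=\sum_ic_i^2p_i\ge1-\delta$. So $\|\Theta I-I\|_2\le\sqrt{2\delta}$.

Second, put $A=Y$ in Eq.~(\ref{eq:theta}) and use $\bN^\dagger\bM=I-\bB^\dagger\bM$. This gives $\mathrm{Re}\ip{\hat Y}{\Theta\hat Y}\ge1-\sqrt\delta\,\|Y\|_4^2/L-L^{-1/2}$. So $\|\Theta^\dagger\hat Y-\hat Y\|_2=O(\delta^{1/4})$.

Third, put $A=I$. We have $\bN^\dagger\bM+\bM^\dagger\bN=I+\bN^\dagger\bN-\bB^\dagger\bB$ and $\tau(Y\bN^\dagger\bN)=\tau(\bN'^\dagger\bM)=\nu$. Hence
\[
2\,\mathrm{Re}\ip Y{\Theta I}=-\nu-\tau(Y\bB^\dagger\bB).
\]
To bound the last term, note that $c_i=\tau(N_iM_i)/p_i\le\sqrt L$. So $\bN^\dagger\bN=\sum_gC_g$, where $C_g=\sum_sc_{g,s}^2P_{g,s}/L$ satisfies $0\le C_g\le I$. Moreover $\sum_g\tau(C_g)\le1$, and $\tau(C_gC_h)=\tau(C_g)\tau(C_h)$ for $g\ne h$. Thus $\|\bN\|_4^4\le2$ and $\|\bB\|_4\le3$. By H\"older's inequality,
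\[
|\tau(Y\bB^\dagger\bB)|\le\|Y\|_8\|\bB\|_{16/7}^2\le\|Y\|_8\|\bB\|_2^{3/2}\|\bB\|_4^{1/2}=O(L^{-1/7}).
\]
So $|\ip{\hat Y}{\Theta I}|\ge\epsilon^2/(10\sqrt L)$ for large $L$.

Finally, $\ip{\hat Y}{\Theta^TI}=\sum_{t<T}\ip{(\Theta^\dagger)^t\hat Y}{\Theta I-I}$. The three estimates give
\[
|\ip{\hat Y}{\Theta^TI}|\ge\frac{T\epsilon^2}{10\sqrt L}-O(T^2L^{-9/14}).
\]
Choose $T=\lfloor cL^{1/7}\rfloor$ with $c=c(\epsilon)>0$ small. Then the test rejects with probability $\Omega(L^{-5/7})$. Repeating it $O(L^{5/7})$ times costs $O(L^{6/7})$ queries, as does the test of Lemma \ref{lem:reduce}.
\end{proof}

\section{Applying the Bounds}

\textit{Projective measurements.} Here $\|E_i\|=1$, so $\Gamma(N,t)=t^2$. Thus syndrome measurements and weak Schur sampling can be certified with $O(\log(1/\epsilon)/\epsilon^2)$ queries, however many outcomes they have.

\textit{Symmetric measurements.} Suppose that a group of unitaries permutes the $E_i$ transitively. By convexity a constant $a$ is optimal, so
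\[
\Gamma(N,t)=t^2\max_\rho\Big(\sum_ip_i(\rho)^2\Big)^{1/2}.
\]
For example, measure each of $n$ qubits in a random Pauli basis, and report the bases and the results. Then $\sum_iE_i\otimes E_i=((I+\mathrm{Swap})/9)^{\otimes n}$, so $\Gamma(N,t)=t^2(2/9)^{n/2}$. Since $\|E_i\|=3^{-n}$, the logarithm in Theorem \ref{thm:memoryless} plays no role. For fixed $\epsilon$ we obtain $Q_1=\Theta((9/2)^{n/2})$. Testing the uniformity of its $6^n$ outcomes on the maximally mixed input would take $\Theta(6^{n/2})$ samples \cite{Pan08}.

\textit{Rare inputs.} Let $k$ be even, $D=k^2$, and $N_i=\ket i\bra i\oplus I/\sqrt k$ on $\C^k\oplus\C^{D-k}$. Again $\|E_i\|=1$, so $O(1)$ queries suffice at $\epsilon=1/10$. However, a tester that only queries fresh copies of $\ket\Phi$, as those of \cite{Wan12} do, needs $\Omega(\sqrt k)$ queries. To see this, let $r$ be uniform on a random half of the outcomes, and let $M_i=\ket i\bra i\oplus\sqrt{r_i}I$. Then $\Delta^2(M,N)=(1-1/k)(1-2^{-1/2})$. The output of $q$ such queries is within trace distance $\sqrt{q/k}$ of $q$ samples from $r$ together with a fixed state. The same holds for $N$ with the uniform distribution, and the birthday bound applies.

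\textit{Finite sets.} Let $\mathcal S$ be a finite set of measurements with at most $k$ outcomes and pairwise distances at least $\gamma$. Their outputs on $\ket\Phi$ have pairwise fidelity at most $1-\gamma^2$. For states with this property, $O(\log|\mathcal S|/\gamma^2)$ copies identify any one of them with probability $0.99$ \cite{HW12}. We then certify the identified candidate. By Eq.~(\ref{eq:basic}), this tests $\mathcal S$ with $O(\log|\mathcal S|/\gamma^2+\sqrt k\log(1/\epsilon)/\epsilon^2)$ queries, which improves Theorem 4 of \cite{Wan12}.

\section{Conclusion}

We have determined the memoryless query complexity of certifying every quantum measurement, up to logarithmic factors and a constant-factor change in $\epsilon$. Quantum memory can reduce this complexity to about its square root but no further. A family of measurements can be certified at constant cost exactly when a typical outcome can be produced with constant probability.

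Several questions remain open.

First, we do not know whether the factor $\log D$ in Theorem \ref{thm:memoryless} is needed. It enters only through Lemma \ref{lem:game}(iii).

Second, we have no formula for $Q(N,\epsilon)$ that is tight up to logarithms for all $N$. Such a formula must be sensitive to the completeness equation. Indeed, adding one fair coin to the measurement of Theorem \ref{thm:sep}(b) raises its complexity from $O(L^{6/7})$ to $\Omega(L/\log L)$.

Third, it would be interesting to find analogous instance-wise bounds when the post-measurement state is unavailable, or when the target has many Kraus operators per outcome.

\appendix

\section{Proof of Lemma \ref{lem:chi}}

Draw a Poisson number of samples with mean $C/\zeta$. The counts $n_i$ are independent Poisson variables with means $\nu_i=Cr_i/\zeta$. Let $\omega_i=Cp_i/\zeta$ and $d_i=\omega_i+u_i$. The test rejects if $Z>5$, where
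\[
Z=\sum_{i:u_i>0}\frac{u_i}{d_i}\big((n_i-\omega_i)^2-n_i\big).
\]
The variable $(n_i-\omega_i)^2-n_i$ has mean $(\nu_i-\omega_i)^2$ and variance $2\nu_i^2+4\nu_i(\nu_i-\omega_i)^2$. If $r=p$, then $Z$ has mean $0$ and variance at most $2$, so the test rejects with probability at most $0.08$.

In general, let $t_i=u_i(\nu_i-\omega_i)^2/d_i$ and $\mu=\E Z=\sum_it_i$. Since $u_i,\omega_i\le d_i$, we have $u_i\nu_i/d_i\le u_i+\sqrt{t_i}$. Hence
\[
\mathrm{Var}\,Z\le\sum_i\big[2(u_i+\sqrt{t_i})^2+4t_i(u_i+\sqrt{t_i})\big]\le4+8\mu+4\mu^{3/2}.
\]
Let $h_i=(\sqrt{\nu_i}-\sqrt{\omega_i})^2$. If $\omega_i\ge u_i$, then $(\nu_i-\omega_i)^2\ge h_i\omega_i$ gives $t_i\ge u_ih_i/2$. If $\omega_i<u_i$, then $|\nu_i-\omega_i|\ge h_i$ gives $t_i\ge h_i^2/2\ge u_ih_i-u_i^2/2$. So in the far case $\mu\ge(C-1)/2$. For a large constant $C$, Chebyshev's inequality gives $\Pr[Z\le5]\le0.1$.

\section{Proof of Lemma \ref{lem:hel}}

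Let $P''$ use the conditional law of $P$ at step $t$ if $b_1+\dots+b_t\le b$, and that of $P'$ otherwise. Consider a history with unused budget $b'\ge0$. We claim that its continuations under $P'$ and $P''$ have fidelity at least $1-b'$. If the next $b_t$ exceeds $b'$, they are identical. Otherwise, by backward induction, their fidelity is at least $(1-b_t)(1-b'+b_t)\ge1-b'$.

So $P'$ and $P''$ have fidelity at least $1-b$, and total variation distance at most $\sqrt{2b}$. The laws $P$ and $P''$ agree on all sequences with $\sum_tb_t\le b$. Their distance is therefore at most $P''(\sum_tb_t>b)\le P'(\sum_tb_t>b)+\sqrt{2b}$. The triangle inequality finishes the proof.

\section{Proof of Lemma \ref{lem:game}}
\label{apd:game}

The likelihood of a record factorizes over $i$. So given the record, the $f_i$ are independent, and so are the next counts. Fix a record with posterior means $\mu_i$, matrix $X$ and next input $\rho$.

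(i) The relative entropy is at most $\ln(1+\chi^2)$. Let $f_i,f_i'$ be independent draws from the posterior. The $i$-th count then contributes at most
\[
\ln\E\exp\big(p_i(\rho)f_if_i'\big)\le p_i(\rho)\mu_i^2+a_i^2p_i(\rho)^2,
\]
where we used $e^x\le1+x+x^2$ for $|x|\le1$. The sum over $i$ is at most $\|X\|+\Gamma_a^2\le\|X\|+\lambda_a$. Now apply the chain rule.

(ii) This follows from Eq.~(\ref{eq:F2}) and Kadison's inequality $(\sum_i\mu_iE_i)^2\le\sum_i\mu_i^2E_i$.

(iii) Let $\mu_i'$ be the next posterior mean. It has mean $\mu_i$; call its variance $v_i$. Let $\pi_\pm$ be the current probabilities of $f_i=\pm\alpha$, where $\alpha=\sqrt{a_i}/2$, and let $P_\pm$ be the corresponding laws of $n_i$. By the Cauchy-Schwarz inequality, $\pi_+P_++\pi_-P_-\ge\pi_+\pi_-(\sqrt{P_+}+\sqrt{P_-})^2$. Therefore
\[
v_i=4\alpha^2\sum_n\frac{\pi_+^2\pi_-^2(P_+(n)-P_-(n))^2}{\pi_+P_+(n)+\pi_-P_-(n)}\le\alpha^2\sum_n\big(\sqrt{P_+(n)}-\sqrt{P_-(n)}\big)^2.
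\]
For these Poisson laws, the last sum is at most $p_i(\rho)(\sqrt{1+\alpha}-\sqrt{1-\alpha})^2\le2\alpha^2p_i(\rho)$. So $v_i\le a_i^2p_i(\rho)/8$.

The matrices $J_i=(\mu_i'^2-\mu_i^2)E_i/\lambda_a$ are independent, with $\|J_i\|\le1$ and $\E J_i=v_iE_i/\lambda_a$. Since $(\mu_i'+\mu_i)^2\le a_i$, we also have $\E J_i^2\le a_iv_iE_i^2/\lambda_a^2\le v_iE_i/\lambda_a$. Thus $\ln\E e^{J_i}\le2v_iE_i/\lambda_a$, and Eq.~(\ref{eq:cs}) gives $\sum_i\ln\E e^{J_i}\le(\Gamma_a^2/\lambda_a)I$.

We use the following consequence of Lieb's concavity theorem \cite[Corollary 3.3]{Tro12}: for a fixed Hermitian $H$ and a bounded random Hermitian $J$, we have $\E\,\tr\exp(H+J)\le\tr\exp(H+\ln\E e^J)$. Applying it to each $J_i$ in turn, we see that one round multiplies $\E\,\tr\exp(X_t/\lambda_a)$ by at most $\exp(\Gamma_a^2/\lambda_a)$. Since $X_0=0$, Jensen's inequality gives
\[
\exp(\E\|X_t\|/\lambda_a)\le\E\,\tr\exp(X_t/\lambda_a)\le D\exp(t\,\Gamma_a^2/\lambda_a).
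\]

In the two-count game, each count contributes half of the exponent $p_i(\rho)f_if_i'$ in (i), and half of the bound on $\sum_n(\sqrt{P_+(n)}-\sqrt{P_-(n)})^2$ in (iii). So both estimates are unchanged.

\section{Proof of Lemma \ref{lem:reduce}}
\label{apd:reduce}

Run the proportionality test with $\sigma=I/D$ a total of $\lceil3/\delta\rceil$ times. By Eq.~(\ref{eq:prop}), it rejects with probability at least $0.9$ unless the first property holds.

Next let $r_g$ be the probability of the label $g$ on input $I/D$. Apply Lemma \ref{lem:chi} to these labels, with the uniform distribution as the hypothesis, $u_g=L^{-1/2}$ and $\zeta=\epsilon^4/(64\sqrt L)$. Outcomes that do not belong to $N$ get weight zero. Cutting off the number of samples at $100$ times its mean adds at most $0.01$ to the error. By the Cauchy-Schwarz inequality, this test rejects with probability at least $0.89$ unless $\sum_g|r_g-1/L|\le\epsilon^2/4$.

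Assume both conditions. Let $w_i=c_i^2p_i$ and $w_g=\sum_sw_{g,s}$. Then
\[
\sum_i|w_i-p_i|\ge1-\sum_i\min\{w_i,p_i\}\ge1-\sum_ic_ip_i=\Delta^2(M,N)\ge\epsilon^2.
\]
Also $\sum_g|w_g-1/L|\le\epsilon^2/4+\delta\le\epsilon^2/2$. Since $p_i=1/(LK)$, it follows that $\sum_{g,s}|w_{g,s}-w_g/K|\ge\epsilon^2/2$.

For each $g$, set $y_{g,s}=1$ for the $K/2$ largest values of $w_{g,s}$, and $y_{g,s}=-1$ for the others. Then $\sum_sy_{g,s}w_{g,s}$ is the total absolute deviation of these values from a median. This is at least half of their total absolute deviation from the mean. Hence $\nu\ge\epsilon^2/4$.

\end{document}
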